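\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\LADD}{\mathrm{LADD}}
\newcommand{\SC}{\texttt{S-CuSum}}
\newcommand{\JC}{\texttt{J-CuSum}}
\newcommand{\MC}{\texttt{M-CuSum}}

\begin{document}
\title{A Comparison Proof of the Guarantees for Quickest Change Detection with Confusing Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Zuo, Veeravalli, and Towsley introduced two procedures, \SC{} and \JC{}, that detect a \emph{bad} change while ignoring a \emph{confusing} one. We give short proofs of their guarantees by placing a third procedure between the two. Its false alarm bound passes to \SC{}, and its delay bound passes to \JC{}. The only probabilistic theorems needed are the law of large numbers and optional stopping at bounded times. We obtain both \SC{} guarantees as stated, and the \JC{} delay bound with the smaller constant that was left open. The other two statements of that paper are false as written, and we give counterexamples. The \JC{} false alarm guarantee can fail at a given target run length; we prove it for all large targets. The universal lower bound can fail when the bad distribution is closer to the confusing distribution than to the pre-change one; we prove it in the remaining case and give two repairs.
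\end{abstract}

\section{Introduction}

Quickest change detection (QCD) asks how soon a change in the law of a data stream can be announced when false alarms must be rare. Its classical solution is Page's cumulative sum (CuSum) procedure~\cite{page}, whose asymptotic theory goes back to Lorden~\cite{lorden} and Lai~\cite{lai}.

Chen, Zuo, Veeravalli, and Towsley~\cite{chen} allow two kinds of change, only one of which should cause an alarm. Their main result is that two recursive procedures, \SC{} and \JC{}, have mean time to false alarm at least $\gamma$ and delay at most $(1+o(1))(1/I_0+1/I_C)\log\gamma$~\cite[Thms.~2--5]{chen}. Here $I_0$ and $I_C$ are the Kullback--Leibler divergences of the bad distribution from the pre-change and confusing distributions. They also state a universal lower bound with constant $1/\min\{I_0,I_C\}$~\cite[Thm.~1]{chen}. Their analysis treats the two procedures separately. For \JC{} it decomposes a CuSum into sequential probability ratio tests and uses Wald's approximations without bounding their errors.

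Two earlier works are closest to our argument. Lau and Tay~\cite{lau} study nuisance changes. They write down the CuSum that knows the nuisance change point, and then replace that point by its maximum likelihood estimate. The resulting window-limited procedure is analyzed under a fourth moment assumption. We use the same ``oracle'' CuSum, and our quantity $y_t$ in Appendix~\ref{app:5} is one of their log-likelihood ratios. Warner and Fellouris~\cite{warner} introduced, for change diagnosis, the reset that also appears in \JC{}. They analyze the delay in Lorden's sense and, assuming exponential moments, bound the pre-change tail of the reset statistic uniformly in time. Appendix~\ref{app:4} uses a qualitative form of that idea. Our simplification is a pathwise comparison of recursions. It needs no windows, no decomposition into tests, and no moments beyond the two divergences.

The paper proceeds as follows. In Section~\ref{sec:form}, we write both procedures as one recursion. In Section~\ref{sec:fail}, we show that Theorems~1 and~4 of~\cite{chen} cannot be proved as written. In Section~\ref{sec:proc}, we set up the comparison. In Section~\ref{sec:thm}, we state five theorems, numbered as in~\cite{chen}. Theorems~2 and~3 have the full original strength, Theorem~5 is stronger, and Theorems~1 and~4 are corrected versions. Section~\ref{sec:conc} concludes. All references to~\cite{chen} are to the version of May 2024.

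\section{Problem Formulation \& Preliminary}\label{sec:form}

Let $f_0,f_C,f_B$ be distinct known densities. Under $\PP_{\nu,f}$ the observations $X_1,X_2,\dots$ are independent, with density $f_0$ before time $\nu$ and density $f$ from time $\nu$ on. We write $\PP_\infty$ for the case $\nu=\infty$, and $\cF_t=\sigma(X_1,\dots,X_t)$. Put
\begin{gather*}
W_t=\log\frac{f_B(X_t)}{f_0(X_t)},\qquad
\Lambda_t=\log\frac{f_B(X_t)}{f_C(X_t)},\\
I_0=D_{KL}(f_B\|f_0),\quad I_C=D_{KL}(f_B\|f_C),\quad I=I_0\wedge I_C,
\end{gather*}
where $\wedge$ denotes the minimum. As is implicit in~\cite{chen}, $I_0$ and $I_C$ are finite, so that $f_B\ll f_0$ and $f_B\ll f_C$. Both log-likelihood ratios are taken to be $-\infty$ where $f_B=0$. We write $W_{j:k}=\sum_{t=j}^kW_t$, and likewise $\Lambda_{j:k}$. Empty sums are zero.

\textbf{False Alarm Measure.} The admissible stopping times are
\[
\cC_\gamma=\{T:\EE_{\nu,f_C}[T]\ge\gamma\text{ for all }1\le\nu\le\infty\}.
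\]
Since $T\ge1$, the constraint is void for $\gamma=1$, and we take $\gamma>1$.

\textbf{Delay Measure.} Pollak's criterion~\cite{pollak}, which is the one used in~\cite{chen}, and Lorden's criterion~\cite{lorden} are
\begin{align*}
\WADD(T)&=\sup_{\nu\ge1}\EE_{\nu,f_B}[T-\nu\mid T\ge\nu],\\
\LADD(T)&=\sup_{\nu\ge1}\operatorname{ess\,sup}\EE_{\nu,f_B}[(T-\nu)^+\mid\cF_{\nu-1}].
\end{align*}
The first supremum omits any $\nu$ for which $\{T\ge\nu\}$ is null. Because $\{T\ge\nu\}\in\cF_{\nu-1}$, we have $\WADD\le\LADD$.

\textbf{Procedures.} All thresholds equal $b=\log\gamma$. One step of a CuSum that freezes on reaching $b$ is the map
\[
F(x,z)=\begin{cases}b\wedge(x+z)^+,&0\le x<b,\\ b,&x=b.\end{cases}
\]
It is nondecreasing in $x$, and checking the two cases gives
\begin{equation}\label{eq:F}
x\ge b\wedge y\quad\Longrightarrow\quad F(x,z)\ge b\wedge(y+z).
\end{equation}
Given a nondecreasing \emph{cap} $g:[0,b]\to[0,b]$, let $U_0=V_0=0$ and
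\begin{equation}\label{eq:rec}
U_t=F(U_{t-1},W_t),\qquad V_t=g(U_t)\wedge F(V_{t-1},\Lambda_t).
\end{equation}
The alarm is raised at the first $t$ with $U_t=V_t=b$. The caps
\[
g_S(u)=b\,\mathbf 1\{u=b\},\qquad g_J(u)=b\,\mathbf 1\{u>0\}
\]
give the stopping times $T_S$ of \SC{} and $T_J$ of \JC{}. These are the recursions of~\cite{chen} with the statistics truncated at $b$, which does not affect the alarm times.\footnote{The pseudocode in~\cite{chen} starts the second stage of \SC{}, and raises the alarm, one step later than the displayed recursion there. This only postpones the alarm, so Theorem~\ref{thm:2} carries over. The proof of Theorem~\ref{thm:3} applies with $g_S(U_{t-1})$ in place of $g_S(U_t)$ and one added to the delay.} We write $T_W=\inf\{t:U_t=b\}$ for the ordinary CuSum. By~\eqref{eq:F} and induction,
\begin{equation}\label{eq:U}
U_t\ge b\wedge W_{1:t}.
\end{equation}

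\section{Characterization of Failing Scenarios}\label{sec:fail}

The two propositions in this section show which corrections are needed. They are proved in Appendix~\ref{app:ex}, and none of our theorems depends on them.

Theorem~1 of~\cite{chen} asserts that every $T\in\cC_\gamma$ has $\WADD(T)\ge(1-o(1))\log\gamma/I$. In fact the optimal constant need not involve $I_C$.

\begin{proposition}\label{prop:1}
If $f_0,f_C,f_B$ are Lebesgue densities on $\mathbb R$, then, as $\gamma\to\infty$,
\[
\inf_{T\in\cC_\gamma}\WADD(T)=(1+o(1))\frac{\log\gamma}{I_0}.
\]
\end{proposition}

For such densities the assertion is therefore false whenever $I_C<I_0$. The second simulation in~\cite{chen} has $f_0=\mathcal N(0,1)$, $f_C=\mathcal N(0.7,1)$, and $f_B=\mathcal N(1.2,1)$. There the asserted constant is $8$ and the true one is $1/0.72<1.4$. The proof in~\cite{chen} uses Lai's selection of a window $[\nu,\nu+m)$ in which an alarm is unlikely. That selection requires one fixed law, whereas $\PP_{\nu,f_C}$ moves with the window.

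Theorem~4 of~\cite{chen} asserts that $T_J\in\cC_\gamma$, with no restriction on $\gamma$.

\begin{proposition}\label{prop:2}
For every $\gamma\ge100$ there are strictly positive distributions on three points for which $\EE_{2,f_C}[T_J]<0.15\,\gamma$.
\end{proposition}

Thus $\gamma$ must be assumed large, and how large must depend on the distributions.

\section{Middle CuSum and Oracle CuSum Procedures}\label{sec:proc}

The two caps have the identity between them:
\[
g_S(u)\le u\le g_J(u).
\]
Let Middle CuSum (\MC{}), with stopping time $T_M$, be the procedure~\eqref{eq:rec} with $g(u)=u$. Superscripts on $V$ indicate the cap. Since $F$ is monotone, $V^S_t\le V^M_t\le V^J_t$, and so on every path
\begin{equation}\label{eq:order}
T_W\le T_J\le T_M\le T_S.
\end{equation}

Next fix $1\le\nu\le\infty$. The oracle CuSum knows that a confusing change occurs at $\nu$. It uses $Z_t=W_t$ for $t<\nu$ and $Z_t=\Lambda_t$ for $t\ge\nu$:
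\[
O_0=0,\quad O_t=F(O_{t-1},Z_t),\quad \tau_\nu=\inf\{t:O_t=b\}.
\]
From time $\nu$ on, $O$ follows the recursion of $V$ without the cap. Hence, for any cap and any $s\ge\nu-1$,
\begin{equation}\label{eq:persist}
V_s\le O_s\quad\Longrightarrow\quad V_t\le O_t\ \text{ for all }t\ge s.
\end{equation}
Before time $\nu$ we have $V^M_t\le U_t=O_t$. Thus $V^M\le O$ at all times, and
\begin{equation}\label{eq:oracle}
\tau_\nu\le T_M\qquad\text{for all }1\le\nu\le\infty.
\end{equation}

The comparisons \eqref{eq:order} and~\eqref{eq:oracle} reduce the analysis to two familiar facts, which we prove in full. In the first, the bound $\EE[\sigma]$ is the optional-horizon inequality of~\cite{ramdas1}. The factor $d$ appears in Baron and Malov~\cite{baron} for i.i.d.\ data and fixed horizons; we need it only for Theorem~\ref{thm:4}. Put
\[
d=\max_{f\in\{f_0,f_C\}}\int(f-f_B)^+.
\]
Then $0<d<1$, since $f_B\ne f$ and $f_B\ll f$ for both choices of $f$.

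\begin{lemma}[Oracle Run Length]\label{lem:arl}
Under $\PP_{\nu,f_C}$, $1\le\nu\le\infty$, every stopping time $\sigma$ satisfies
\[
e^b\,\PP[\tau_\nu\le\sigma]\le\min\{\EE[\sigma],\,1+d\,\EE[\sigma]\}.
\]
\end{lemma}

\begin{proof}
We may assume $\EE[\sigma]<\infty$. Let $Y_0=0$ and $Y_t=\max\{1,Y_{t-1}\}e^{Z_t}$, so that $\tau_\nu$ is the first $t$ with $Y_t\ge e^b$. Since $\EE[e^{Z_t}]=1$,
\[
\EE[Y_t\mid\cF_{t-1}]=Y_{t-1}+(1-Y_{t-1})^+.
\]
Optional stopping at $\tau_\nu\wedge\sigma\wedge n$, followed by $n\to\infty$, gives
\[
e^b\,\PP[\tau_\nu\le\sigma]\le\EE\Big[\sum_{t=0}^{\sigma-1}(1-Y_t)^+\Big].
\]
The sum is at most $\sigma$. It is also at most $1+\sum_{t=1}^{\sigma}(1-e^{Z_t})^+$. Here the $t$th term has mean at most $d$ and is independent of $\{\sigma\ge t\}$.
\end{proof}

The second fact is the usual restart argument; compare~\cite{lorden,lai}.

\begin{lemma}[Restart]\label{lem:restart}
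For $T\in\{T_W,T_J,T_M,T_S\}$ and every integer $m\ge1$,
\[
\LADD(T)\le m/\PP_{1,f_B}[T\le m].
\]
\end{lemma}

\begin{proof}
Cut the observations from time $\nu$ on into blocks of length $m$. Call a block good if the procedure, started from zero on that block, raises an alarm within it. The update~\eqref{eq:rec} is nondecreasing in $(U_{t-1},V_{t-1})$, so the original procedure has stopped by the end of the first good block. Under $\PP_{\nu,f_B}$, given $\cF_{\nu-1}$, the blocks are good independently, each with probability $\PP_{1,f_B}[T\le m]$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:thm}

Throughout, the densities are fixed and $o(1)$ refers to $\gamma\to\infty$. We begin with the lower bound. Let $\cC'_\gamma$ consist of those $T\in\cC_\gamma$ with
\begin{equation}\label{eq:fhi}
\PP_{1,f_C}[T\le n]\le n/\gamma\qquad\text{for all }n\ge1.
\end{equation}
This is the fixed-horizon condition advocated by Ramdas~\cite{ramdas2}, following Yakir. All three procedures satisfy it. Indeed, \eqref{eq:persist} with $\nu=1$ and $s=0$ shows that they stop no earlier than $\tau_1$, and Lemma~\ref{lem:arl} applies with $\sigma=n$.

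\begin{theorem}[Universal Detection Delay Lower Bound]\label{thm:1}
We have
\begin{align}
\inf_{T\in\cC_\gamma}\WADD(T)&\ge(1-o(1))\log\gamma/I_0,\label{eq:1a}\\
\inf_{T\in\cC'_\gamma}\WADD(T)&\ge(1-o(1))\log\gamma/I,\label{eq:1b}
\end{align}
and, if $f_C\ll f_0$,
\begin{equation}\label{eq:1c}
\inf_{T\in\cC_\gamma}\LADD(T)\ge(1-o(1))\log\gamma/I.
\end{equation}
\end{theorem}

When $I_0\le I_C$, \eqref{eq:1a} is exactly the bound stated in~\cite{chen}. It is classical~\cite{lai}, and \eqref{eq:1c} is the analogue of Nikiforov's bound for change diagnosis~\cite{nikiforov}. Appendix~\ref{app:1} derives all three bounds from one inequality. We keep Lai's change of measure, but apply it on a whole window and sum over the windows. This removes both the maximal law of large numbers and the argument by contradiction.

We turn to \SC{}.

\begin{theorem}[\SC{} False Alarm Lower Bound]\label{thm:2}
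For every $\gamma>1$, both $T_S$ and $T_M$ belong to $\cC_\gamma$.
\end{theorem}

The reason is that neither procedure stops before the oracle (Appendix~\ref{app:2}).

\begin{theorem}[\SC{} Detection Delay Upper Bound]\label{thm:3}
We have
\[
\WADD(T_S)\le\LADD(T_S)\le(1+o(1))\Big(\frac{1}{I_0}+\frac{1}{I_C}\Big)\log\gamma.
\]
\end{theorem}

Appendix~\ref{app:3} applies Lemma~\ref{lem:restart} with a block long enough for both stages.

Finally we treat \JC{}.

\begin{theorem}[\JC{} False Alarm Lower Bound]\label{thm:4}
There is a finite $\gamma_0=\gamma_0(f_0,f_C,f_B)$ such that $T_J\in\cC_\gamma$ for every $\gamma\ge\gamma_0$.
\end{theorem}

The thresholds are still exactly $\log\gamma$, and the run length is at least $\gamma$ with no error term. Appendix~\ref{app:4} shows that \JC{} stops before the oracle with probability $o(1)$, uniformly in $\nu$. The factor $d<1$ absorbs this loss.

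\begin{theorem}[\JC{} Detection Delay Upper Bound]\label{thm:5}
For $T\in\{T_J,T_M\}$,
\[
\WADD(T)\le\LADD(T)\le(1+o(1))\frac{\log\gamma}{I}.
\]
\end{theorem}

The bound stated in~\cite{chen} has $1/I_0+1/I_C$ in place of $1/I$. That bound needs no further proof, as it follows from $T_J\le T_S$ and Theorem~\ref{thm:3}. Appendix~\ref{app:5} obtains the smaller constant from $T_J\le T_M$.

\section{Conclusion and Discussion}\label{sec:conc}

The orderings $\tau_\nu\le T_M$ and $T_J\le T_M\le T_S$ carry most of the analysis. They also settle the question about the delay of \JC{} left open in~\cite{chen}. By Theorems~\ref{thm:1}, \ref{thm:4}, and~\ref{thm:5}, \JC{} is first-order optimal for Pollak's criterion in $\cC'_\gamma$, and for Lorden's criterion in $\cC_\gamma$ when $f_C\ll f_0$. The same holds for \MC{}, which has the same computational cost and meets the false alarm constraint for every $\gamma$. Proposition~\ref{prop:1} indicates that, under Pollak's criterion, a constraint on mean run lengths alone gives little protection against a confusing change.

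\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

\begin{proof}
Fix $f\in\{f_0,f_C\}$ and $0<\epsilon<1/2$, and put
\[
a=(1-\epsilon)\log\gamma,\qquad
m=\Big\lfloor\frac{(1-2\epsilon)\log\gamma}{D_{KL}(f_B\|f)}\Big\rfloor.
\]
Take $\gamma$ so large that $m\ge1$. Under $\QQ$ let the observations be i.i.d.\ with density $f$. Under $\QQ_\nu$ let their density change from $f$ to $f_B$ at time $\nu$. On $\cF_{\nu+m-1}$ we have $d\QQ_\nu/d\QQ=e^{L_\nu}$, where
\[
L_\nu=\sum_{t=\nu}^{\nu+m-1}\log\frac{f_B(X_t)}{f(X_t)}.
\]
The number $\delta=\QQ_\nu[L_\nu>a]$ does not depend on $\nu$, and it tends to $0$ by the law of large numbers.

Let $q_\nu=\QQ[T\ge\nu]=\QQ_\nu[T\ge\nu]$. By independence, the event $\{T\ge\nu,\,L_\nu\le a\}$ has $\QQ_\nu$-probability $(1-\delta)q_\nu$. Use Markov's inequality on the part where $T\ge\nu+m$, and change measure on the rest:
\begin{equation}\label{eq:key}
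(1-\delta)q_\nu\le\frac{\EE_{\QQ_\nu}[(T-\nu)^+]}{m}+e^a\,\QQ[\nu\le T<\nu+m].
\end{equation}
Suppose that $T\in\cC_\gamma$ and that a finite $D$ satisfies
\begin{equation}\label{eq:D}
\EE_{\QQ_\nu}[(T-\nu)^+]\le Dq_\nu\qquad\text{for all }\nu.
\end{equation}
Then $(1-\delta-D/m)q_\nu\le e^a\QQ[\nu\le T<\nu+m]$. Sum over $\nu$. The right sides add up to at most $me^a$. Also $\sum_\nu q_\nu=\EE_\QQ[T]\ge\gamma$, since $\QQ$ is $\PP_\infty$ or $\PP_{1,f_C}$. Hence $1-\delta-D/m\le me^a/\gamma$, that is,
\begin{equation}\label{eq:final}
D\ge m(1-\delta-m\gamma^{-\epsilon})=(1-o(1))m,
\end{equation}
uniformly in $T$. We apply this three times, letting $\epsilon\downarrow0$ after $\gamma\to\infty$.

For $f=f_0$, \eqref{eq:D} holds with $D=\WADD(T)$. This proves~\eqref{eq:1a}. It remains to prove \eqref{eq:1b} and~\eqref{eq:1c} with $I_C$ in place of $I$, so let $f=f_C$.

For~\eqref{eq:1b}, use \eqref{eq:key} at $\nu=1$ only. Since $q_1=1$ and $\QQ_1=\PP_{1,f_B}$, condition~\eqref{eq:fhi} gives \eqref{eq:final} with $D=\WADD(T)$.

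For~\eqref{eq:1c}, the conditional mean of $(T-\nu)^+$ given $X_1,\dots,X_{\nu-1}$ is the same function under $\QQ_\nu$ as under $\PP_{\nu,f_B}$. It vanishes on $\{T<\nu\}$. It is at most $\LADD(T)$ for almost every history drawn from $f_0$, and hence for almost every history drawn from $f_C\ll f_0$. So \eqref{eq:D} holds with $D=\LADD(T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

\begin{proof}
For each $1\le\nu\le\infty$, \eqref{eq:order} and~\eqref{eq:oracle} give $\tau_\nu\le T_M\le T_S$. Lemma~\ref{lem:arl} with $\sigma=T_M$ yields
\[
\gamma=e^b\le\EE_{\nu,f_C}[T_M]\le\EE_{\nu,f_C}[T_S].\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

\begin{proof}
Fix $c>1$, and let $k=\lceil cb/I_0\rceil$ and $m=k+\lceil cb/I_C\rceil$. By the law of large numbers, the event
\[
\{W_{1:k}\ge b,\ \Lambda_{k+1:m}\ge b\}
\]
has $\PP_{1,f_B}$-probability tending to one. On it, \eqref{eq:U} gives $U_t=b$ for all $t\ge k$. The cap is then inactive, and \eqref{eq:F} gives $V^S_m\ge b\wedge\Lambda_{k+1:m}=b$. Thus $T_S\le m$ on this event, and Lemma~\ref{lem:restart} gives $\LADD(T_S)\le(1+o(1))m$. Let $c\downarrow1$.
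\end{proof}

Since $T_W\le k$ on the same event, we also obtain the classical bound
\begin{equation}\label{eq:TW}
\LADD(T_W)\le(1+o(1))\,b/I_0.
\end{equation}

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}

\begin{proof}
For $\nu=\infty$ we have $\tau_\infty=T_W\le T_J$, and Lemma~\ref{lem:arl} gives $\EE_\infty[T_J]\ge\gamma$. Now fix $\nu<\infty$ and work under $\PP_{\nu,f_C}$. Extend the data backwards by independent observations $X_0,X_{-1},\dots$ with density $f_0$, which the procedures do not see. Define
\begin{align*}
N&=\max\{n\ge0:W_{\nu-n:\nu-1}\ge0\},\\
G&=\sum_{t=\nu-N}^{\nu-1}\Lambda_t^{+}+\sup_{t\ge\nu-1}\Lambda_{\nu:t}.
\end{align*}
Before $\nu$, $W_t$ has mean $-D_{KL}(f_0\|f_B)$. From $\nu$ on, $\Lambda_t$ has mean $-D_{KL}(f_C\|f_B)$. Both means lie in $[-\infty,0)$, so $N$ and $G$ are almost surely finite by the strong law. The law of $G$ depends on neither $\nu$ nor $b$.

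We claim that $\tau_\nu\le T_J$ on $\{G<b\}$. If $U_{\nu-1}=b$, then $\tau_\nu=T_W\le T_J$. Otherwise $T_J\ge\nu$. Let $k$ be the last zero of $U$ in $\{0,\dots,\nu-1\}$. Then $W_{k+1:\nu-1}=U_{\nu-1}\ge0$, so $k+1\ge\nu-N$. Since $V^J_k=0$ and $V^J_t\le V^J_{t-1}+\Lambda_t^+$,
\[
V^J_{\nu-1}+\Lambda_{\nu:t}\le G<b\qquad\text{for all }t\ge\nu-1.
\]
Starting at time $\nu-1$, and for as long as it stays positive, $V^J_t$ equals the left side and so is below $b$. Once it has been zero, it stays at or below $O_t$ by~\eqref{eq:persist}. So $V^J_t=b$ with $t\ge\nu$ forces $O_t=b$, which proves the claim.

Lemma~\ref{lem:arl} with $\sigma=T_J$ now gives
\[
\gamma\,\PP[G<\log\gamma]\le1+d\,\EE_{\nu,f_C}[T_J].
\]
Hence $T_J\in\cC_\gamma$ whenever $\PP[G<\log\gamma]\ge d+1/\gamma$. As $d<1$, this holds for all large $\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:5}}\label{app:5}

\begin{proof}
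By~\eqref{eq:order} it suffices to treat $T_M$. Let
\[
y_t=\min_{0\le k\le t}\,(W_{1:k}+\Lambda_{k+1:t}),
\]
so that $y_0=0$ and $y_t=W_{1:t}\wedge(y_{t-1}+\Lambda_t)$. By \eqref{eq:F}, \eqref{eq:U}, and induction, $V^M_t\ge b\wedge y_t$. Under $\PP_{1,f_B}$ the strong law gives, almost surely and uniformly in $0\le k\le t$,
\[
W_{1:k}+\Lambda_{k+1:t}=kI_0+(t-k)I_C+o(t)\qquad(t\to\infty).
\]
The uniformity holds because any real sequence with $r_k=o(k)$ has $\max_{k\le t}|r_k|=o(t)$. Thus $y_t/t\to I$.

Fix $c>1$ and let $m=\lceil cb/I\rceil$. With probability tending to one, $y_m\ge b$, and then $U_m\ge V^M_m=b$, so $T_M\le m$. Lemma~\ref{lem:restart} gives $\LADD(T_M)\le(1+o(1))m$. Let $c\downarrow1$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:1} and~\ref{prop:2}}\label{app:ex}

The first construction lets a rare long run supply the whole mean run length. This weakness of mean run lengths is known in other models~\cite{mei,ramdas2}.

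\begin{proof}[Proof of Proposition~\ref{prop:1}]
The lower bound is~\eqref{eq:1a}. For the upper bound fix $\epsilon>0$. Choose an interval $A$ with $0<\int_Af_B\le\epsilon$ and $\int_Af_0\le\epsilon$. By absolute continuity, $p=\min\{\int_Af_0,\int_Af_C\}>0$. Let $H=\lceil2\gamma/p\rceil$. In this proof all procedures use the threshold
\[
b=\log(2H/p)=\log\gamma+O(1).
\]
Define the nonrandomized stopping time
\[
T=\begin{cases}T_S\wedge H,&X_1\in A,\\ T_W,&X_1\notin A.\end{cases}
\]

\emph{False alarms.} For $1\le\nu\le\infty$, Lemma~\ref{lem:arl} gives
\begin{equation}\label{eq:H}
\PP_{\nu,f_C}[\tau_\nu\le H]\le He^{-b}=p/2.
\end{equation}
On $\{X_1\in A,\ \tau_\nu>H\}$ we have $T=H$, because $T_S\ge\tau_\nu$. This event has probability at least $p/2$. So $\EE_{\nu,f_C}[T]\ge Hp/2\ge\gamma$, and $T\in\cC_\gamma$.

\emph{Delay.} Work under $\PP_{\nu,f_B}$. We have
\begin{align*}
\EE[(T-\nu)^+;X_1\notin A]&\le\LADD(T_W)\,\PP[T\ge\nu],\\
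\EE[(T-\nu)^+;X_1\in A]&\le\epsilon\,(1+\LADD(T_S))\,\mathbf 1\{\nu\le H\}.
\end{align*}
For $\nu\ge2$ both follow by conditioning on $\cF_{\nu-1}$. For $\nu=1$ the first is immediate. The second then follows by conditioning on $X_1$, using $f_B\ll f_0$ and the term $\nu=2$ in the definition of $\LADD(T_S)$.

If $\nu\le H$, then $T\ge T_W\wedge H$ and \eqref{eq:H} for $\tau_\infty=T_W$ give
\[
\PP[T\ge\nu]=\PP_\infty[T\ge\nu]\ge\PP_\infty[T_W>H]\ge1/2.
\]
Together with \eqref{eq:TW} and Theorem~\ref{thm:3}, this yields
\begin{align*}
\WADD(T)&\le\LADD(T_W)+2\epsilon\,(1+\LADD(T_S))\\
&\le\Big(\frac{1+2\epsilon}{I_0}+\frac{2\epsilon}{I_C}+o(1)\Big)\log\gamma.
\end{align*}
Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Take the following distributions on $\{1,2,3\}$.
\begin{center}
\begin{tabular}{cccc}
\toprule
&$1$&$2$&$3$\\
\midrule
$f_0$&$0.9$&$0.05/\gamma$&$0.1-0.05/\gamma$\\
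$f_C$&$0.9/\gamma$&$0.99$&$0.01-0.9/\gamma$\\
$f_B$&$0.94$&$0.05$&$0.01$\\
\bottomrule
\end{tabular}
\end{center}
Symbol $1$ has $W>0$ and $\Lambda>b$, and symbol $2$ has $W=b$. If $(X_1,X_2)=(1,2)$, then $V^J_1=V^J_2=U_2=b$, so $T_J\le2$. Under $\PP_{2,f_C}$ this has probability $0.9\times0.99=0.891$. In every other case, wait after time $2$ for a symbol $2$ and then for a symbol $1$. By then both statistics equal $b$. Hence, for $\gamma\ge100$,
\[
\EE_{2,f_C}[T_J]\le2+0.109\Big(\frac1{0.99}+\frac{\gamma}{0.9}\Big)<0.15\,\gamma.\qedhere
\]
\end{proof}

\end{document}
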